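# Bayesian Optimization One Exact Evaluation at a Time: Minimax Rates for the Knowledge Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

The knowledge gradient (KG) is the original one-step Bayes rule for global optimization. It is known to be consistent, but to our knowledge no convergence rate has been published for it on a continuous domain. We prove such rates for the unmodified sequential rule, with exact evaluations and a Matérn kernel of smoothness $\nu$ on $[0,1]^d$. For objectives of bounded kernel norm with an interior maximizer, the simple regret after $n$ evaluations is $O(n^{-\nu/d})$ whenever $\nu\le2$ or $d>2\nu\min\{1,\nu-2\}$. This is the minimax rate, with no logarithmic loss. It covers Matérn-$1/2$ and Matérn-$3/2$ in every dimension, and Matérn-$5/2$ in every dimension $d\ge3$. In the remaining cases we obtain $\tilde O(n^{-1/2})$ or better. We also treat maximizers on the boundary. Finally, we show that no such theorem can follow from the approximability of the kernel alone: there are kernels of arbitrarily high polynomial approximation order for which KG has regret $\Omega(1/\log n)$.

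## 1 Introduction

Many design problems call for maximizing the output of an expensive deterministic simulation. Bayesian optimization fits a Gaussian process to the runs made so far and uses it to choose the next run. When the budget is spent, it reports the point with the largest posterior mean.

If only one run remains, the best choice is the one that most increases the expected maximum of the posterior mean. Mockus et al. (1978) proposed making this choice in every round. The rule is now called the knowledge gradient (Frazier et al., 2009), and it is part of libraries such as BoTorch (Balandat et al., 2020). Bect et al. (2019) proved that it is consistent and left its rate of convergence open. *Does KG converge at a polynomial rate? Can it match the best possible algorithm?*

We study these questions in the worst-case framework of Bull (2011). For Matérn kernels and objectives with an interior maximizer, we prove a polynomial rate for every smoothness $\nu$ and dimension $d$. We prove the minimax rate $n^{-\nu/d}$ when $\nu\le2$ or $d>2\nu\min\{1,\nu-2\}$. The bounds hold for the final recommendation, from any initial design, and with approximate maximization of the acquisition function. We do not determine the sharp rate in the remaining low-dimensional cases with $\nu>2$.

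Two features separate KG from rules whose rates are known. First, it may evaluate a point of tiny posterior variance in order to learn about other points, so the usual sum of variances at the evaluated points does not control it. Second, it values only differences between candidates. If two candidates share a large common uncertainty, evaluating either says little about their difference, and KG can be exponentially small while the regret is large. We call this *masking*. The main work is to show that, for Matérn kernels, masking confines the recommendation to a region too small to occupy the algorithm for long.

## 2 Related Work

**Knowledge gradient.** For finitely many noisy alternatives, Frazier et al. (2009) proved consistency, Ryzhov (2016) found the limiting sampling proportions, and Li and Gao (2022) gave finite-time bounds for independent alternatives. The bounds of Wang and Powell (2018) assume submodularity, which can fail. On continuous domains, Scott et al. (2011) gave an asymptotic analysis of an approximation to KG. Bect et al. (2019) proved consistency of the exact rule for almost every sample path. None of these works gives a rate on a continuous domain.

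**Rates with exact evaluations.** Bull (2011) showed that the minimax simple regret on a Matérn ball has order $n^{-\nu/d}$. He bounded the regret of expected improvement by $\tilde O(n^{-\min\{\nu,1\}/d})$, and Vazquez and Petit (2026) obtained the minimax rate for that rule. Iwazaki (2025) treats GP-UCB, and Wang et al. (2026) treat Thompson sampling. These rules score a point by the value it might itself take, whereas KG scores it by its effect on the whole posterior mean.

**One-step lookahead.** Takeno (2026) notes that regret guarantees for one-step lookahead rules remain underdeveloped. He proves a Bayesian regret bound for a different rule, modified to encourage exploration. We add no exploration to KG.

**Counting with determinants.** Srinivas et al. (2010) bound sums of posterior variances by a log-determinant. Yu et al. (2019) use ratios of Gram determinants for the same purpose with exact data. DeVore et al. (2013) compare such determinants with approximation by subspaces. Lemma 6 builds on these techniques. It differs in that the quantity being learned need not be the one evaluated, and each evaluation may remove only a small fraction of its variance.

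## 3 Mathematical Problem Statement

### 3.1 Optimization with exact evaluations

Let $X=[0,1]^d$. Let $k$ be a Matérn kernel on $\mathbb R^d$ with smoothness $\nu>0$, a fixed length scale, and $k(x,x)=1$. Write $k_x=k(\cdot,x)$. The reproducing kernel Hilbert space $(H,\|\cdot\|)$ of $k$ is the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$, with an equivalent norm (Wendland, 2005, Chapter 10).

The objective is the restriction to $X$ of an unknown $f\in H$. The learner starts with the values of $f$ on a finite, possibly empty, set $X_0\subset X$. In round $t=0,1,\dots$ it chooses $x_{t+1}\in X$ and observes $f(x_{t+1})$. We put $X_t=X_0\cup\{x_1,\dots,x_t\}$.

### 3.2 Regret definition

After $n$ rounds the learner recommends a point $y_n\in X$. With $x^*$ a maximizer of $f$ on $X$, its simple regret is
$$r_n=f(x^*)-f(y_n).$$

**Remark 1.** For an initial design of fixed size, no algorithm has worst-case expected regret $o(n^{-\nu/d})$ on a ball of $H$ (Bull, 2011, Theorem 1). The same argument applies to objectives with a maximizer in $[1/4,3/4]^d$. Place $2(n+|X_0|+1)$ disjoint bumps there, each of the permitted norm and of height of order $n^{-\nu/d}$. On the zero function, the evaluations and the recommendation meet at most half of them. Hence some bump is missed with probability at least $1/2$.

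## 4 Algorithm

### 4.1 Gaussian Process Posterior

The learner computes with the prior $GP(0,k)$. Let $W_t$ be the subspace of functions in $H$ that vanish on $X_t$, and let $\Pi_t$ be the orthogonal projection onto it. The posterior mean and standard deviation are
$$\mu_t=f-\Pi_tf,\qquad \sigma_t(x)=\|\Pi_tk_x\|.$$
Under the model, evaluating $x$ changes the mean to $\mu_t+Zv_{t,x}$, where $Z$ is standard normal and
$$v_{t,x}=\Pi_tk_x/\sigma_t(x).$$
We set $v_{t,x}=0$ if $\sigma_t(x)=0$.

### 4.2 Knowledge Gradient Function

The acquisition function is
$$\mathbf{KG}_t(x)=\mathbb E\max_{z\in X}\big[\mu_t(z)+Zv_{t,x}(z)\big]-\max_{z\in X}\mu_t(z).$$
Its supremum need not be attained, so we allow a tolerance $\gamma\in(0,1]$.

> **Algorithm 1: Sequential KG**
>
> **Input:** $k$, $X_0$, $\gamma$, and the budget $n$.
>
> 1. For $t=0,\dots,n-1$, choose any $x_{t+1}\in X$ with $\mathbf{KG}_t(x_{t+1})\ge\gamma\sup_{x\in X}\mathbf{KG}_t(x)$, observe $f(x_{t+1})$, and update the posterior.
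> 2. Return a maximizer $y_n$ of $\mu_n$ on $X$.

We write $v_t=v_{t,x_{t+1}}$. In each round we fix a maximizer $y_t$ of $\mu_t$ on $X$ and call it the *incumbent*.

## 5 Main Result

### 5.1 Largest One-Step Revision

For $z\in X$, define
$$\Delta_t(z)=\mu_t(y_t)-\mu_t(z),\qquad s_t(z)=\|\Pi_t(k_z-k_{y_t})\|,\qquad S_t=\sigma_t(y_t).$$
Thus $\Delta_t(z)$ is the estimated gap between $z$ and the incumbent, and $s_t(z)$ is the posterior standard deviation of that gap. The part of this uncertainty that one evaluation can reveal is
$$m_t(z)=\sup_{x\in X}|v_{t,x}(z)-v_{t,x}(y_t)|\le s_t(z).$$
The following lemma contains everything that our upper bounds use about the selection rule.

**Lemma 1.** *In every round there is a point $z_t\in X$ such that $b_t:=|v_t(z_t)-v_t(y_t)|$ is positive and the following hold.*

*(a) If $s_t(z)>0$, then $m_t(z)\ge s_t(z)^2/(s_t(z)+2S_t)$.*

*(b) $m_t(z_t)\le Ab_t$, where $A$ depends only on $\gamma$.*

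*(c) If $\Delta_t(z)\le Km_t(z)$, then $m_t(z)\le C_Kb_t$, where $C_K$ depends only on $K$ and $\gamma$.*

By (b), the chosen evaluation is nearly the most informative one for some comparison with the incumbent. By (a), it reveals a constant fraction of that comparison's uncertainty unless $S_t$ is much larger than $s_t(z_t)$.

### 5.2 Main Theorem

**Assumption 1.** $\|f\|\le B$.

**Assumption 2.** Some maximizer $x^*$ lies in $[\delta,1-\delta]^d$, where $0<\delta\le1/4$.

We assume neither uniqueness of the maximizer nor curvature near it. The algorithm does not know $B$ or $\delta$. Below, $c,C>0$ may change from line to line. They depend only on $k,d,B,\gamma$, and on $\delta$ when Assumption 2 is in force.

**Theorem 2.** *Under Assumptions 1 and 2, the following hold for every initial design, every run of Algorithm 1, and every $n\ge2$. For $\nu>2$, put $p=\min\{1,\nu-2\}$.*

*(i) If $\nu\le2$, or if $\nu>2$ and $d>2\nu p$, then*
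$$r_n\le Cn^{-\nu/d}.$$

*(ii) In all other cases, $r_n\le C\big((\log n)^4/n\big)^{1/(2p)}$.*

The next theorem covers the whole ball, including objectives maximized on the boundary.

**Theorem 3.** *Under Assumption 1 alone, the following hold for every initial design, every run, and every $n\ge2$. For $\nu>1$, put $p=\min\{1,\nu-1\}$.*

*(i) If $\nu<1$, or if $\nu>1$, $\nu\ne2$ and $d>2\nu p\max\{2,1/|\nu-2|\}$, then $r_n\le Cn^{-\nu/d}$.*

*(ii) For all $\nu>1$ and all $d$, $r_n\le C\big((\log n)^4/n\big)^{1/a}$, where $a=2p+\max\{2p,d/\nu\}$.*

All proofs are in the Supplemental Materials. Two features of the bounds are worth noting.

- (**optimality**) By Remark 1, part (i) of each theorem is sharp up to the constant.
- (**warm starts**) The constants do not depend on the number or position of the initial points.

**Discussion: Special Cases.** For the three usual kernels, we obtain the minimax rate in these dimensions.

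| Kernel | Interior maximizer | Whole ball |
|---|---|---|
| Matérn-$1/2$ | all $d$ | all $d$ |
| Matérn-$3/2$ | all $d$ | $d\ge4$ |
| Matérn-$5/2$ | $d\ge3$ | $d\ge11$ |

**Discussion: Why Is Approximability Not Enough?** Rates for GP-UCB and expected improvement follow from how well the features $k_x$ are approximated by low-dimensional subspaces. For KG, this information cannot give any polynomial rate.

**Proposition 4.** *Fix $K\ge1$ and $\gamma\in(0,1]$. For every sufficiently large $n$, there are a kernel on a finite set with $k(x,x)\le2$, an objective of norm at most $\sqrt5$, and a one-point initial design with the following properties.*

- *For every $j\ge1$, all features lie within $C_Kj^{-K}$ of one subspace of dimension at most $j$.*
- *Every run of Algorithm 1 has $r_n=1/(36K\log n)$.*

The additional Matérn property that we use is that $W_t$ is closed under multiplication by smooth cutoff functions. This forces the posterior to decorrelate with distance.

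## 6 Conclusion

We proved polynomial convergence rates for the sequential knowledge gradient with exact evaluations and a fixed Matérn kernel. For interior maximizers, the rule is minimax optimal in all dimensions when $\nu\le2$, and in all but finitely many dimensions for each larger $\nu$. The sharp rate remains open when $\nu>2$ and $d\le2\nu\min\{1,\nu-2\}$, and in the boundary cases outside Theorem 3(i). Rates for sample paths of the prior are a separate question, since those paths do not belong to $H$.

---

# Supplemental Materials

## A Posterior Formulas and Matérn Estimates

For $g\in W_t$, the reproducing property gives
$$|g(x)|\le\|g\|\sigma_t(x),\qquad |g(z)-g(y_t)|\le\|g\|s_t(z).\tag{1}$$
We have $\Pi_{t+1}=\Pi_t-v_t\otimes v_t$. The $v_t$ are nonzero by Lemma 1, so they are orthonormal. For $t\le t'$,
$$\mu_{t'}-\mu_t\in W_t,\qquad \|\mu_{t'}-\mu_t\|^2=\|\mu_{t'}\|^2-\|\mu_t\|^2\le B^2.\tag{2}$$

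Suppose that $g-\mu_t\in W_t$ and that $z$ maximizes $g$ on $X$. Then $g(z)\ge g(y_t)$, so (1) gives
$$\Delta_t(z)\le(g-\mu_t)(z)-(g-\mu_t)(y_t)\le\|g-\mu_t\|\,s_t(z).\tag{3}$$
We will apply this with $g=f$ and with $g=\mu_{t'}$.

The next lemma collects standard Sobolev estimates.

**Lemma 5.** *Let $g\in H$, and let $Q$ be a closed cube whose side $\ell$ is at most a fixed constant.*

*(a) If $\nu<1$, then $|g(x+h)-g(x)|\le C\|g\||h|^\nu$. If $\nu<2$, then $|g(x+h)-2g(x)+g(x-h)|\le C\|g\||h|^\nu$. If $1<q\le2$ and $q<\nu$, then $|\nabla g|\le C\|g\|$ and $|\nabla g(x+h)-\nabla g(x)|\le C\|g\||h|^{q-1}$.*

*(b) Some subspace of $H$ of dimension at most $C$ is within $C\ell^\nu$ of $k_x$ for all $x\in Q$.*

*(c) If $\nu>1$, then $\sup_Q|\nabla g|\le C(\ell^{-1}\sup_Q|g|+\ell^{\nu-1}\|g\|)$. The same bound holds for the derivative along a segment $Q$ of length $\ell$.*

*(d) For $\psi\in C_c^\infty((-2,2)^d)$ and $\psi_\ell=\psi((\cdot-y)/\ell)$,*
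$$\|\psi_\ell\|\le C_\psi\ell^{-\nu},\qquad \|g\psi_\ell\|\le C_\psi\Big(\|g\|+\ell^{-\nu}\sup_{\|x-y\|_\infty\le2\ell}|g(x)|\Big).$$

**Proof.** Put $\alpha=\nu+d/2$. Part (a) follows from Fourier inversion and Cauchy–Schwarz with the weight $(1+|\xi|^2)^\alpha$, using $|e^{ih\cdot\xi}-1|\le\min\{2,|h||\xi|\}$.

For the other parts, rescale the cube to a fixed cube $Q_0$. The rescaled function $\tilde g$ has order-$\alpha$ Sobolev seminorm $|\tilde g|_\alpha\le C\ell^\nu\|g\|$. The Bramble–Hilbert lemma, including fractional orders (Dupont and Scott, 1980), gives a polynomial $P$ of degree less than $\alpha$ with $\|\tilde g-P\|_{H^\alpha(Q_0)}\le C|\tilde g|_\alpha$.

Since $H^\alpha(Q_0)\subset C(Q_0)$, polynomial interpolation at a fixed unisolvent set has uniform error at most $C\ell^\nu\|g\|$. By duality, the span of the features at the interpolation nodes satisfies (b).

Equivalence of norms on polynomials also gives
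$$\|\tilde g\|_{H^\alpha(Q_0)}\le C\big(\sup_{Q_0}|\tilde g|+\ell^\nu\|g\|\big).$$
The embedding into $C^1(Q_0)$ for $\nu>1$ proves (c) for cubes. The restriction of $g$ to a line lies in the one-dimensional Matérn space of the same smoothness, with no larger norm. This proves (c) for segments.

Finally, multiplication by $\psi$ maps $H^\alpha((-2,2)^d)$ boundedly into $H^\alpha(\mathbb R^d)$, and scaling back multiplies the norm by at most $C\ell^{-\nu}$. This proves (d). ∎

## B Proof of Lemma 1

For every $x$,
$$|\langle\Pi_t(k_z-k_{y_t}),k_x\rangle|=\sigma_t(x)\,|v_{t,x}(z)-v_{t,x}(y_t)|\le\sigma_t(x)m_t(z).$$
Using this at $x=z$ and $x=y_t$ gives $s_t(z)^2\le(\sigma_t(z)+S_t)m_t(z)$. Since $\sigma_t(z)\le s_t(z)+S_t$, part (a) follows.

For $b,\Delta\ge0$, let $\Psi(b,\Delta)=\mathbb E(bZ-\Delta)^+$. This function is continuous, strictly increasing in $b$, nonincreasing in $\Delta$, and at most $b$. Because $\mathbb EZ=0$,
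$$\mathbf{KG}_t(x)=\mathbb E\max_{z\in X}\big[Z(v_{t,x}(z)-v_{t,x}(y_t))-\Delta_t(z)\big].\tag{4}$$
Let $\kappa=\sup_x\mathbf{KG}_t(x)$. Keeping only $z$ and $y_t$ in the maximum shows that
$$\kappa\ge\Psi(m_t(z),\Delta_t(z))\qquad\text{for all }z\in X.\tag{5}$$
The kernel is strictly positive definite, so some $z$ has $s_t(z)>0$. Hence $\kappa>0$ by (a).

Let $\Phi$ be the standard normal distribution function, and put
$$A=\frac2\gamma\,\mathbb E\frac1{\Phi(-|Z|/2)}.$$
Then $2\le A<\infty$. Write $b(z)=|v_t(z)-v_t(y_t)|$. Let $z_t$ maximize $\Psi(Ab(z),\Delta_t(z))$ over $X$, with maximum $\Psi^*$. For all $a\ge0$ and $z\in X$,
$$\Psi^*\ge\Phi(-a/2)\big(Aab(z)/2-\Delta_t(z)\big)^+\ge\frac A2\,\Phi(-a/2)\big(ab(z)-\Delta_t(z)\big).$$
Taking $a=|Z|$ in (4) gives $\mathbf{KG}_t(x_{t+1})\le\gamma\Psi^*$. The selection rule therefore yields
$$0<\kappa\le\Psi(Ab_t,\Delta_t(z_t))\le Ab_t.\tag{6}$$
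Comparing (6) with (5) at $z=z_t$ proves (b). If $\Delta_t(z)\le Km_t(z)$, then (5) and (6) give $m_t(z)\Psi(1,K)\le Ab_t$, which proves (c). ∎

## C Proof of Theorems 2 and 3

The argument has four steps.

- Lemma 6 bounds how often evaluations can revise comparisons within a given cube.
- Lemmas 7 and 8 describe the posterior in a masked round.
- Lemma 9 confines the incumbent during masked rounds and counts them.
- Large final regret forces $b_t$ or $S_t$ to be large in every round, so these counts bound $n$.

**Lemma 6.** *Let $\mathcal T$ be a finite set of rounds. For $t\in\mathcal T$, let $g_t=k_{a_t}-k_{a_t'}$, where all the points lie in one cube of side $R\le C$. Suppose that $0<b\le s$ and*
$$|\langle g_t,v_t\rangle|\ge b,\qquad\|\Pi_tg_t\|\le s\qquad(t\in\mathcal T).$$
*Then, with $\lambda=s/b$,*
$$|\mathcal T|\le C\log^2(2\lambda)\Big[\lambda^2\log(2+1/b)+\lambda^{\max\{2,d/\nu\}}R^ds^{-d/\nu}\Big].$$

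**Proof.** Put $N=|\mathcal T|$. Divide the cube into $j^d$ equal cubes. Lemma 5(b) then gives
$$\text{a subspace of dimension at most }Cj^d\text{ within }C(R/j)^\nu\text{ of every }g_t.\tag{7}$$
Thus accuracy $\varepsilon$ is achieved in dimension at most $D(\varepsilon):=C(1+R^d\varepsilon^{-d/\nu})$, where we take $C\ge1$.

*Removing the fine scales.* Let $\varepsilon_j=2^{-j}s$ for $0\le j\le j_*:=\lceil\log_2(2\lambda)\rceil$, so that $b/4<\varepsilon_{j_*}\le b/2$. Let $P_j$ be the projection onto the subspace of accuracy $\varepsilon_j$. The vectors $(P_j-P_{j-1})g_t$ have norm at most $3\varepsilon_j$, and they lie in one subspace of dimension at most $2D(\varepsilon_j)$. Since the $v_t$ are orthonormal,
$$\sum_{t\in\mathcal T}\langle(P_j-P_{j-1})g_t,v_t\rangle^2\le18\varepsilon_j^2D(\varepsilon_j).$$
Let $E=\sum_{t\in\mathcal T}\langle P_0g_t,v_t\rangle^2$. As $|\langle P_{j_*}g_t,v_t\rangle|\ge b/2$, the triangle inequality in $\ell^2(\mathcal T)$ gives
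$$\tfrac12b\sqrt N\le\sqrt E+C\sum_{j=1}^{j_*}\varepsilon_j\sqrt{D(\varepsilon_j)}.$$
For $b/4\le\varepsilon\le s$,
$$\varepsilon^2D(\varepsilon)\le Cb^2\big(\lambda^2+\lambda^{\max\{2,d/\nu\}}R^ds^{-d/\nu}\big).$$
The lemma follows if $16E\le b^2N$. From now on, assume $b^2N<16E$.

*A ratio of determinants.* Put $w_t=P_0g_t/s$, so that $\|\Pi_tw_t\|\le2$. Define
$$\Gamma=\sum_{t\in\mathcal T}w_t\otimes w_t,\qquad M_t=I+\Pi_t\Gamma\Pi_t.$$
The compression of $M_t$ to $v_t^\perp$ has determinant $\det M_{t+1}$. By Cramer's rule, in every round
$$\frac{\det M_{t+1}}{\det M_t}=\langle v_t,M_t^{-1}v_t\rangle\le1.$$
For $t\in\mathcal T$, we have $M_t\succeq I+\Pi_tw_t\otimes\Pi_tw_t$, so the ratio is at most $1-\langle w_t,v_t\rangle^2/5$. Taking logarithms and summing gives
$$E\le5s^2\log\det(I+\Gamma).\tag{8}$$

*Bounding the determinant.* The rank of $\Gamma$ is at most $D:=\lceil D(s)\rceil$. Its eigenvalues $e_1\ge e_2\ge\cdots$ are at most $4N/s^2$. For $i$ above a constant, use (7) with dimension at most $i/2$ and apply $P_0$ to the subspace. This gives
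$$\sum_{j>i/2}e_j\le CNR^{2\nu}s^{-2}i^{-2\nu/d},$$
and hence $e_i\le C(N/D)(D/i)^{1+2\nu/d}$. Since $\sum_{i\le D}\log(D/i)\le D$, inequality (8) yields
$$N\le C\lambda^2\big[\log(2+N/s^2)+D\log(2+N/D)\big].$$
The inequality $x\le a\log(2+x)$ implies $x\le Ca\log(2+a)$. Apply this with $x=N/s^2$ or $x=N/D$, according to which term is larger. We obtain
$$N\le C\lambda^2\big[\log(2+1/b)+D\log(2\lambda)\big],$$
which proves the lemma. ∎

**Lemma 7.** *In every round,*
$$s_t(z)\ge cS_t|z-y_t|\qquad(z\in X).\tag{9}$$
*There is also a constant $c_0\in(0,1]$ with the following properties. Call round $t$ **masked** if $b_t\le c_0S_t$.*

*(a) Under Assumption 2, in every masked round the closed ball of radius $\delta/2$ about $y_t$ lies in $X$.*

*(b) No round is masked if $\nu<1$, or if $\nu<2$ and Assumption 2 holds.*

**Proof.** We drop the index $t$. We may assume $S>0$, since $b>0$. Let $u=v_{t,y}$. It is a unit vector of $W$ with $u(y)=S$ and $|u|\le1$.

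Take $z\ne y$, and put $h=|z-y|$ and $e=(z-y)/h$. If $s(z)>S/2$, then (9) is immediate. Otherwise $u(z)\ge S/2$ by (1).

Fix $\chi\in C_c^\infty((-2,2)^d)$ equal to $1$ on $[-1,1]^d$, and let $\psi(x)=(x\cdot e)\chi(x)$. For $h\le\ell\le\sqrt d$, the function $\ell u\psi_\ell$ belongs to $W$, vanishes at $y$, and is at least $Sh/2$ at $z$. By (1) and Lemma 5(d),
$$s(z)\ge\frac{cSh}{\ell+\ell^{1-\nu}\sup_{\|x-y\|_\infty\le2\ell}|u(x)|}.\tag{10}$$
The choice $\ell=\sqrt d$ proves (9).

For (a), suppose $|y-x^*|\ge\delta/2$. Then $s(x^*)\ge cS$ by (9), and so $m(x^*)\ge cs(x^*)$ by Lemma 1(a). By (3), $\Delta(x^*)\le Bs(x^*)\le Cm(x^*)$. Lemma 1(c) now gives $b\ge cS$. For small $c_0$, a masked round therefore has $|y-x^*|<\delta/2$, which proves (a).

For (b), suppose the round is masked. Put $\ell=c_1S^{1/\nu}$, with $c_1=1/2$ if $\nu<1$ and $c_1=\delta/2$ otherwise. Every $z\in X$ with $|z-y|\le\ell$ has $\Delta(z)\le CS$. For $\nu<1$, this is the first estimate in Lemma 5(a). For $1\le\nu<2$, use part (a) and the second estimate:
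$$\Delta(z)\le\Delta(z)+\Delta(2y-z)\le C|z-y|^\nu.$$

If a design point $z$ lies within $\ell$ of $y$, then $s(z)=S$. If there is none, a bump of height $1$ at $y$, supported in the open ball of radius $\ell$, belongs to $W$. Then any $z\in X$ at distance $\ell$ from $y$ has $s(z)\ge c\ell^\nu\ge cS$, by (1) and Lemma 5(d).

In both cases some $z$ has $m(z)\ge cS$ and $\Delta(z)\le CS$. Lemma 1(c) gives $b\ge cS$, a contradiction for small $c_0$. ∎

In the cases that remain, we fix $q$ as follows.

- For Theorem 2, take $q=2$ if $\nu>2$, and $q=15/8$ if $\nu=2$.
- For Theorem 3 with $\nu>1$, take $q=1$.

Put $p=\min\{1,\nu-q\}$, which agrees with the theorem statements. Then $0<p\le1\le q$ and $p+q\le\nu$.

**Lemma 8.** *In a masked round, let $L=S_t^{1/q}$. For all $z\in X$, with $h=|z-y_t|$,*
$$s_t(z)\ge cS_t\,h\max\{h,L\}^{p-1},\tag{11}$$
$$m_t(z)\ge cL^ps_t(z).\tag{12}$$

**Proof.** Again drop the index $t$, let $u=v_{t,y}$, and assume $z\ne y$. We first show that
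$$|u(x)|\le C\max\{L,|x-y|\}^q\qquad(x\in\mathbb R^d).\tag{13}$$
For $q=1$, this holds because $u$ is Lipschitz and $u(y)=L$.

For $q>1$, Lemma 7(a) gives $\nabla\mu(y)=0$. Every $x$ at distance $\delta L/2$ from $y$ therefore lies in $X$ and has $\Delta(x)\le CL^q=CS$. Either $m(x)\le S$, or Lemma 1(c) gives $m(x)\le Cb\le CS$. In both cases $|u(x)-u(y)|\le m(x)\le CS$. Taylor's formula and Lemma 5(a) give $|\nabla u(y)|\le CL^{q-1}$, and (13) follows.

*Proof of (11).* If $p=1$, this is (9). If $s(z)>S/2$, it is immediate. Otherwise use (10) with $\ell=\max\{h,L\}$. By (13), the denominator is at most $C\ell^{1+q-\nu}=C\ell^{1-p}$.

*Proof of (12).* Let $c_2\le1$ be a small constant, with $c_2\le\delta/2$ if $q>1$. If $s(z)\ge S/2$ or $h\ge c_2L$, then $s(z)\ge cSL^p$, and Lemma 1(a) suffices. In the remaining case, define
$$g=\frac{\Pi(k_z-k_y)}{s(z)},\qquad\rho=\frac{s(z)}h,\qquad\ell=\min\{c_2L,S/\rho\}\ge h.$$
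Then $\|g\|=1$ and $g(z)-g(y)=\rho h$. By (11), with a constant independent of $c_2$,
$$\rho\ge cSL^{p-1}\ge cL^{\nu-1}.\tag{14}$$

We choose a set $Q\subset X$ that contains $y$ and $z$ and on which $\sigma\le CS$.

- If $q=1$, let $Q$ be a subcube of side $\ell$ containing both points. On it, $\sigma(x)\le S+C|x-y|\le CS$.
- If $q>1$, let $Q$ be the segment of length $\ell$ from $y$ through $z$. For $x\in Q\setminus\{y\}$, Lemma 5(a) and duality give
$$\left\|\frac{k_x-k_y}{|x-y|}-\frac{k_z-k_y}h\right\|\le C\ell^{q-1}.$$
Hence $\sigma(x)\le S+\rho\ell+C\ell^q\le CS$.

The derivative of $g$ along $[y,z]$ equals $\rho$ somewhere. Lemma 5(c) gives
$$\rho\le C\ell^{-1}\sup_Q|g|+C\ell^{\nu-1}.$$
By (14), we can fix $c_2$ so that the last term is at most $\rho/2$. Some $x\in Q$ then has $|g(x)|\ge c\rho\ell\ge cSL^p$. For this $x$,
$$m(z)\ge|v_{t,x}(z)-v_{t,x}(y)|=s(z)\frac{|g(x)|}{\sigma(x)}\ge cL^ps(z).\qquad∎$$

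Define
$$\eta=\frac dp-\frac d\nu-2-\max\Big\{2,\frac d\nu\Big\}.$$

**Lemma 9.** *Let $S\in\{1,\frac12,\frac14,\dots\}$ and $\Lambda=\log(4/S)$. The number of masked rounds with $S/2<S_t\le S$ is at most*
$$\begin{cases}C\Lambda^4S^{-4p/q}+CS^{-d/\nu},&\eta>0,\\[2pt] C\Lambda^4\big(S^{-4p/q}+S^{\eta p/q-d/\nu}\big),&\eta\le0.\end{cases}$$

**Proof.** Let $J\ge3$ be an integer constant, fixed in Step 3. Divide these rounds into $O(\Lambda)$ classes, indexed by the powers of two $b\in[(S/2)^J,S]$. Class $b$ consists of the rounds with $b/2<b_t\le b$, except that the last class, $b=(S/2)^J$, contains all rounds with $b_t\le b$.

For a given class, put
$$\theta=\max\{\sqrt{b/S},\,S^{p/q}\},\qquad\bar s=b/\theta,\qquad R=(\bar s/S)\,\theta^{1/p-1}.$$
Note that $\bar s/S\le\theta\le1$.

*Step 1: confinement.* For a round $t$ in the class and any $z\in X$,
$$s_t(z)\le\bar s\qquad\text{or}\qquad m_t(z)\ge c\theta s_t(z).\tag{15}$$
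If $\theta=S^{p/q}$, this follows from (12). Otherwise $\bar s=\theta S$, and it follows from Lemma 1(a).

Also,
$$s_t(z)\le C\bar s\quad\Longrightarrow\quad|z-y_t|\le C'R.\tag{16}$$
Indeed, (11) bounds the distance by $C(\bar s/S)^{1/p}$ when it is at least $L$, and by $C(\bar s/S)L^{1-p}$ otherwise. Both are $O(R)$, because $\bar s/S\le\theta$ and $L^p\le\theta$.

Lemma 1(b) and (15) give $s_t(z_t)\le C\bar s$. Hence $|z_t-y_t|\le CR$.

Now split the class into *windows* according to the value of $\lfloor\|\mu_t\|^2/\theta^2\rfloor$. There are at most $C\theta^{-2}$ windows. Let $t<t'$ belong to the same window. By (2) and (3),
$$\Delta_t(y_{t'})\le\theta s_t(y_{t'}).$$
If the second alternative in (15) holds at $y_{t'}$, then Lemma 1(c) gives $m_t(y_{t'})\le Cb$. Under either alternative, therefore, $s_t(y_{t'})\le C\bar s$.

By (16), all the points $y_t,z_t$ of a window lie in one cube of side $CR$. The constants in this step do not depend on $J$.

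*Step 2: every class except the last.* Apply Lemma 6 to each window, with $g_t=k_{z_t}-k_{y_t}$ and parameters $b/2$, $C\bar s$ and $CR$. Here $\lambda$ is of order $1/\theta$. Since $\nu>1$,
$$\frac{R^\nu}{\bar s}=\frac{(\bar s/S)^{\nu-1}\theta^{\nu/p-\nu}}S\le\frac{\theta^{\nu/p-1}}S.$$
Multiplying by the number of windows, the size of the class is at most
$$C\log^2(2/\theta)\big[\Lambda\theta^{-4}+\theta^\eta S^{-d/\nu}\big].\tag{17}$$

As $\theta\ge S^{p/q}$, the first terms of (17) sum over the classes to at most $C\Lambda^4S^{-4p/q}$. If $\eta\le0$, the second terms sum to at most $C\Lambda^3S^{\eta p/q-d/\nu}$. If $\eta>0$, separate the classes with $\theta=\sqrt{b/S}$ from those with $\theta=S^{p/q}$. The second terms then sum to at most
$$CS^{-d/\nu}\Big(\sum_{j\ge0}(j+2)^22^{-j\eta/2}+\Lambda^3S^{\eta p/q}\Big)\le CS^{-d/\nu}.$$

*Step 3: the last class.* Here $\theta=S^{p/q}\ge S$ and
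$$(S/2)^{J+1}\le R\le2^{-J}S^{J-2}.$$
Put $h_t=|z_t-y_t|\in(0,CR]$ and $\rho_t=s_t(z_t)/h_t$. By (9) and Lemma 5(a), $cS\le\rho_t\le C$. By Lemma 1(b) and (12),
$$b_t/h_t\ge c\theta\rho_t\ge c'S^2.\tag{18}$$

We rescale each comparison to length $R$. Let $z_t'=y_t+R(z_t-y_t)/h_t$ and $g_t=k_{z_t'}-k_{y_t}$. Lemma 6 does not require $z_t'\in X$. With $\omega=\min\{1,\nu-1\}/2$, Lemma 5(a) gives
$$\left\|\frac{g_t}R-\frac{k_{z_t}-k_{y_t}}{h_t}\right\|\le CR^\omega.$$
Fix $J$ so large that, for all $S\le1$, this error is at most $c'S^2/2$ and $R^{\nu-1}\le S^2$. Then (18) gives
$$|\langle g_t,v_t\rangle|\ge c\theta\rho_tR,\qquad\|\Pi_tg_t\|\le C\rho_tR.$$

Split each window into $O(\Lambda)$ groups on which $\rho/2<\rho_t\le\rho$ for a power of two $\rho$. In Lemma 6, $\lambda$ is again of order $1/\theta$, and $R^\nu/(\rho R)\le CS\le C\theta$. Each group therefore has at most $C\Lambda^3\theta^{-2}$ rounds. The whole class has at most $C\Lambda^4\theta^{-4}=C\Lambda^4S^{-4p/q}$ rounds. ∎

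**Proof of Theorems 2 and 3.** Suppose $r_n>0$, and put $\varepsilon=r_n/(2B)\le1$. Fix $t<n$. Since $y_n$ maximizes $\mu_n$ and $f-\mu_n\in W_t$,
$$r_n\le(f-\mu_n)(x^*)-(f-\mu_n)(y_n)\le B\big(s_t(x^*)+s_t(y_n)\big).$$
Thus some $z\in\{x^*,y_n\}$ has $s_t(z)\ge\varepsilon$. By (3), it also has $\Delta_t(z)\le Bs_t(z)$. If $S_t\le\varepsilon$, then Lemma 1(a) gives $m_t(z)\ge s_t(z)/3$, and Lemma 1(c) gives $b_t\ge c\varepsilon$. Therefore
$$\max\{b_t,S_t\}\ge c\varepsilon\qquad\text{for every }t<n.\tag{19}$$

*Unmasked rounds.* Here $S_t<b_t/c_0$, so $b_t\ge c\varepsilon$ by (19). Parts (a) and (b) of Lemma 1 give $s_t(z_t)\le Cb_t$. Apply Lemma 6 on the whole cube, with $\lambda$ bounded. For each power of two $b\le2$, at most $Cb^{-d/\nu}$ unmasked rounds have $b/2<b_t\le b$. Summing over $b\ge c\varepsilon$, there are at most $C\varepsilon^{-d/\nu}$ unmasked rounds.

By Lemma 7(b), this proves Theorem 2 for $\nu<2$ and Theorem 3 for $\nu<1$.

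*Masked rounds.* Here $S_t\ge c\varepsilon$ by (19). We sum Lemma 9 over the powers of two $S\ge c\varepsilon$. This gives $n\le C\varepsilon^{-d/\nu}$, and hence $r_n\le Cn^{-\nu/d}$, whenever
$$d/\nu>4p/q\qquad\text{and}\qquad\eta>0.\tag{20}$$
To check these conditions, write
$$\eta=\begin{cases}\dfrac d\nu\cdot\dfrac{\nu-p}p-4,&d\le2\nu,\\[8pt]\dfrac d\nu\cdot\dfrac{\nu-2p}p-2,&d>2\nu.\end{cases}\tag{21}$$
When $d\le2\nu$, the first condition in (20) implies the second, because $\nu-p\ge q$. When $d>2\nu$, the second holds whenever $\nu\ge3p$.

- *Theorem 2(i), $\nu=2$.* Here $4p/q=4/15<d/2$ and $\nu\ge3p$.
- *Theorem 2(i), $\nu>2$.* The first condition is the hypothesis $d>2\nu p$, and again $\nu\ge3p$.
- *Theorem 3(i), $\nu>1$.* Here $\nu-2p=|\nu-2|$. The hypothesis gives $d>4\nu p$ and $d(\nu-2p)>2\nu p$, so (20) holds.

For the two remaining bounds, (21) gives
$$\frac d\nu-\frac{\eta p}q\le\begin{cases}4p/q,&d\le2\nu,\\ d/\nu+2p/q,&d>2\nu,\end{cases}$$
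where we used $\nu\ge p+q\ge2p$. In Theorem 2(ii), we have $q=2$ and $d/\nu\le2p\le2$. Hence
$$n\le C\varepsilon^{-2p}\log^4(4/\varepsilon).$$
In Theorem 3(ii), we have $q=1$, and hence
$$n\le C\varepsilon^{-a}\log^4(4/\varepsilon).$$
Solving these inequalities for $\varepsilon$ completes both proofs. ∎

## D Proof of Proposition 4

Put $\varepsilon=n^{-K}$ and $a^2=1/(36K\log n)$, so that $e^{-1/(18a^2)}=\varepsilon^2$. Let $U,V,W,G_0,\dots,G_n$ be independent standard normal variables. On the points $o$, $w$ and $p_i,c_i$ $(0\le i\le n)$, take the kernel of the process
$$F(o)=-V,\quad F(w)=aU+a^2(W-V),\quad F(p_i)=aU+\varepsilon G_i,\quad F(c_i)=-V+\varepsilon G_i.$$
For large $n$, all variances are at most $2$. The features lie within $\varepsilon$ of a three-dimensional subspace and span at most $n+4$ dimensions. This gives the approximation property.

Let $f$ be the realization with $V=1$, $W=2$ and all other variables zero. Its norm is at most $\sqrt5$, and its maximum is $f(w)=a^2$. Start from the design $\{o\}$.

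Suppose that only points $c_i$ have been chosen before round $t<n$. The posterior mean is then $0$ at every $p_i$, is $-a^2$ at $w$, and is $-1$ elsewhere. So the incumbent is some $p_j$. There is an unevaluated $c_i$ with $i\ne j$, and comparing $p_i$ with $p_j$ in (4) gives
$$\mathbf{KG}_t(c_i)\ge\varepsilon/\sqrt{2\pi}.$$

Now let $x$ be $w$ or one of the $p_i$. For large $n$, direct calculation gives
$$|v_{t,x}(z)-v_{t,x}(p_j)|\le\begin{cases}\varepsilon^2/a,&z\in\{p_0,\dots,p_n\},\\ a^3,&z=w,\\ 3a,&z\in\{o,c_0,\dots,c_n\}.\end{cases}$$
Use (4) and the bound $\mathbb E(b|Z|-\Delta)^+\le be^{-\Delta^2/(2b^2)}$. This yields
$$\mathbf{KG}_t(x)\le\varepsilon^2/a+a^3e^{-1/(2a^2)}+3ae^{-1/(18a^2)}\le\varepsilon^2/a+2\varepsilon^2.$$
For large $n$, this is less than $\gamma\varepsilon/\sqrt{2\pi}$. Points already evaluated have knowledge gradient zero, so the algorithm must choose another $c_i$.

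By induction it does so in all $n$ rounds. It then recommends some $p_j$, where $f(p_j)=0$, and its regret is $a^2=1/(36K\log n)$. ∎
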